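# HOW MANY SITES MUST BE PUBLIC? A CHARACTERIZATION FOR PRIVACY-PRESERVING DISTRIBUTED LEARNING WITH LARGE LOCAL SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A research consortium can combine differentially private analyses from many sites with the data of a few public sites. We determine how many of $N$ sites must be public when the sites sample different populations. The answer is governed by the *order dimension* $\kappa$ of the hypothesis class, the number of independent, arbitrarily long families of thresholds that it contains. This number equals $d$ for halfspaces in $\mathbb R^d$ and can be arbitrarily smaller than the VC dimension. Our results cover every binary class of finite VC dimension, under $(\epsilon,\delta)$-differential privacy with small $\delta>0$, sufficiently large local samples, and unrestricted computation. With a trusted aggregator that chooses the public sites, exactly $\min\{\kappa,N\}$ are necessary and sufficient. With an untrusted aggregator the number is $\Theta(\kappa\log N)$, provided that $N\ge\max\{2,\kappa^2\}$ and the sites share a Bayes classifier in the class. Under the same Bayes assumption we also determine, up to constants, the best average excess error when fewer than half of the sites are made public at random in advance.

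***Index Terms***— distributed learning, differential privacy, public data, ensemble learning, Littlestone dimension

## 1. INTRODUCTION

Hospitals and research groups that study the same condition often want a classifier that works for all of their patients. Their populations differ, and their records are sensitive. Xie, Plis, and Sarwate [1] studied an architecture in which each site releases a differentially private [2] classifier, and one site with public data combines these classifiers by treating them as features. Their model draws all data from one distribution. With different populations, one public site may say nothing about the region in which another site's patients lie. Making a site's records public is a costly institutional decision, so it is natural to ask how many sites must take it.

Earlier work settles when no public data is needed. A class is learnable under approximate differential privacy if and only if its Littlestone dimension is finite [3, 4], and the sample bounds have since been greatly improved [5, 6]. This condition excludes even thresholds on the line. Semi-private learning [7–9] restores learnability for all VC classes by using about $\mathrm{VC}/\alpha$ public examples for excess error $\alpha$, but it draws them from the private distribution. Bassily, Moran, and Nandi [10] allow different public and private populations, and learn halfspaces when the label determines which examples are public. These results do not determine the number of public sites.

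In this paper we show that one combinatorial parameter determines this number when local samples are large and $\delta$ is small. The parameter $\kappa$ counts independent threshold families. It comes from model theory: it is the largest depth of an "independent orders" (IRD) pattern [11, 12] formed by the relation $h(x)=+1$. With a trusted aggregator the number of public sites is exactly $\min\{\kappa,N\}$. The characterization in [3, 4] is the distinction between $\kappa=0$ and $\kappa>0$, so we obtain an operational meaning for every other value of $\kappa$. If the sites share a Bayes classifier in the class and $N\ge\max\{2,\kappa^2\}$, removing trust multiplies the number by $\Theta(\log N)$.

The algorithms rest on a dichotomy. If the error values of a set of classifiers leave a gap, a site can privately release all the classifiers below the gap. If they leave no gap, the set contains a long threshold family. Publishing a site's data fixes the position along that family, and at most $\kappa$ families can vary independently. The lower bounds show that two private sites cannot even find out which of them lies closer to the decision boundary.

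## 2. PROBLEM MODEL AND DEFINITIONS

There are $N$ sites. Site $j$ holds a data set $D_j$ of $m$ independent examples from a distribution $\mathcal P_j$ on $\mathcal X\times\{-1,+1\}$. We write $L_j(h)=\mathcal P_j(h(x)\ne y)$. The nonempty class $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ has finite VC dimension $v$. We suppress routine measurability conditions.

A protocol *opens* a set $I$ of sites, whose data become public, and publishes a classifier $g_j$ for each site. A *common* classifier is the case $g_1=\dots=g_N=g$. We consider two models and define a *view* $V_j$ in each.

- **Trusted aggregator.** The output $(I,g_1,\dots,g_N)$ is any randomized function of all the data. The view $V_j$ is the whole output if $j\notin I$, and only $I$ otherwise.
- **Untrusted aggregator.** All communication appears on a public board, in a bounded number of steps. The board, which may contain public coins, determines the next step: a site sends a message computed from its own data, its coins, and the board; or one site is opened; or the protocol stops with classifiers computed from the board. The view $V_j$ is the board up to and including the announcement that $j$ will be opened. It is the whole board if $j$ is never opened.

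The protocol is $(\epsilon,\delta)$-*private* if, for every $j$, all inputs $D,D'$ differing in one example at site $j$, and all events $\mathcal F$,

$$\mathbb P(V_j(D)\in\mathcal F)\le e^\epsilon\,\mathbb P(V_j(D')\in\mathcal F)+\delta. \tag{1}$$

Thus each site is protected unless it is opened, and the decision to open it is also private.

A *$k$-ladder of length $T$* for a set of classifiers is an array of points $x_{r,z}$, with rows $r\in[k]$ and positions $z\in[T]$, having the following property. For every $t\in\{0,\dots,T\}^k$ the set contains a classifier $h_t$ with

$$h_t(x_{r,z})=+1\iff z\le t_r. \tag{2}$$

The *order dimension* $\kappa$ is the largest $k$ such that $\mathcal H$ has $k$-ladders of every length.

A $k$-ladder of length one is a shattered set, so $\kappa\le v$. We have $\kappa=0$ exactly when the Littlestone dimension is finite [3, Theorem 3]. A $k$-ladder produces $(T+1)^k$ labelings of $kT$ points. Hence $\kappa\le p$ whenever $\mathcal H$ produces $\mathcal O(n^p)$ labelings of $n$ points, however large the implied constant.

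For affine halfspaces in $\mathbb R^d$ this gives $\kappa\le d$. Equality follows by taking $x_{r,z}$ to be $z$ times the $r$th basis vector and using the halfspaces $\sum_r x_r/(t_r+\frac12)\le1$. The same argument gives $\kappa=p$ for halfspaces that use at most $p\le d$ coordinates, whatever the value of $d$.

The gap between $\kappa$ and $v$ is also unbounded for thresholds on the line with up to $p$ labels flipped. Here $v\ge p$. The underlying thresholds are nested, so $h_{(T,0)}$ and $h_{(0,T)}$ cannot both exist when $T>2p$. Therefore $\kappa=1$.

## 3. AGGREGATION METHODS

Each site divides its data into an *anchor set* $S_j$ of $n$ examples and a *test set* of $m'\ge n$ examples. Let $e_j(h)$ be the error of $h$ on the test set. The anchor sets of the sites in $I$ divide $\mathcal H$ into *cells*

$$W_I(h)=\{f\in\mathcal H: f=h\text{ on }S_i\text{ for all }i\in I\}.$$

Given an accuracy parameter $a\in(0,1)$, we work at resolution

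$$\eta=\big(a/(640N^2)\big)^{C_0}, \tag{3}$$

where $C_0\ge1$ depends only on $\mathcal H$. The constant $C_0$, the sizes $n$ and $m'$, and the noise scale $\lambda$ used below are fixed in Section 4.

Let $W\subseteq\mathcal H$ and let $\varphi:\mathcal H\to\mathbb R$ be a score computed from test data. Put $G=\inf_{h\in W}|\varphi(h)-\theta|$. We call $\theta$ *clear* for $(W,\varphi)$ if $G\ge2\eta$. Our basic operation is a form of propose-test-release [13]:

$$\mathsf{Cut}(W,\varphi,\theta)=\begin{cases}\{h\in W:\varphi(h)<\theta\}&\text{if }G+\mathrm{Lap}(\lambda)\ge\eta,\\ \emptyset&\text{otherwise.}\end{cases}$$

To choose an element of a set, we use a rule fixed in advance. If an algorithm fails to find a required classifier, it outputs a fixed default.

A trusted aggregator must choose the public sites without revealing the anchor sets of the others. Algorithm 1 does this by sample-and-aggregate [14] and the exponential mechanism [15].

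**Algorithm 1** Gap method for a trusted aggregator

1. Set $a=\alpha/(\kappa+2)$, $K=(N+1)^\kappa$, and $B=\lceil(4K/\epsilon)\ln(3K/\beta)\rceil$. Let $\Theta$ be the multiples of $10\eta$ in $(0,2]$.
2. Form $B$ disjoint batches, each with its own anchor set and test set at every site. In each batch use the score $\varphi=\max_j e_j$.
3. Call $I$ *successful* in a batch if there are a cell $W$ of $I$ and a threshold $\theta\in\Theta$, clear for $(W,\varphi)$, with $\min_W\varphi<\theta\le\min_{\mathcal H}\varphi+(\kappa+1)a$.
4. Among sets of at most $\kappa$ sites, draw $I$ with probability proportional to $\exp(\epsilon q(I)/4)$, where $q(I)$ counts the batches in which $I$ is successful. Open $I$.
5. Run $\mathsf{Cut}(W,\varphi,\theta)$ for every batch, every cell $W$ of $I$ in that batch, and every $\theta\in\Theta$.
6. **Output:** an element of a nonempty result with the smallest $\theta$.

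Without trust, no party can evaluate $\max_j e_j$. Algorithm 2 instead finds a classifier for each pair of sites and, in the spirit of [1], uses these classifiers as features. Its sampling step follows Clarkson [16]. Its final rule is the max–min construction from the lattice version of the Stone–Weierstrass theorem.

**Algorithm 2** Pair method for an untrusted aggregator

1. Set $a=\alpha/(4N)$, $U=[N]^2$, and $I=\emptyset$. Let $\Theta$ be the multiples of $10\eta$ in $(0,a]$. Site $j$ uses the score $\varphi_j=e_j-\min_{\mathcal H}e_j$.
2. Repeat steps 3–5 for $\lceil\log_2(3N^2/\beta)\rceil$ rounds, or until $U$ is empty.
3. Draw $2\kappa$ pairs independently and uniformly from $U$. Open their sites and add them to $I$.
4. For each $(i,j)\in U$, each cell $W$ of $I$, and all $\theta,\theta'\in\Theta$, site $i$ publishes $W'=\mathsf{Cut}(W,\varphi_i,\theta)$. Site $j$ then publishes $\mathsf{Cut}(W',\varphi_j,\theta')$.
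5. If one of the latter sets is nonempty, choose $h_{ij}$ from it and remove $(i,j)$ from $U$.
6. **Output:** $g(x)=\max_i\min_j h_{ij}(x)$.

In the upper bounds we take $\alpha,\beta,\epsilon,\delta\in(0,1)$ and, unless stated otherwise,

$$m\ge\left(\frac{2N}{\alpha\beta\epsilon}\right)^{C}\ln\frac e\delta, \tag{4}$$

where $C$ depends only on $\mathcal H$. The lower bounds hold for every $m\ge1$ and every finite $\epsilon$, provided that

$$\delta\le\frac1{1000N^3m^2}. \tag{5}$$

Conditions (4) and (5) are compatible for all sufficiently large $m$.

Two of the upper bounds use the following assumption, which allows arbitrary site-specific populations and noise rates.

**(A)** Some $h^*\in\mathcal H$ is a Bayes classifier for every $\mathcal P_j$.

An instance is *realizable* if one $h^*\in\mathcal H$ has zero error at every site. Such instances satisfy (A). A protocol is *accurate* if, on every realizable instance, $\max_jL_j(g_j)\le0.1$ with probability at least $0.9$.

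**Theorem 1.** (Trusted aggregator)

*(i) Under (4), Algorithm 1 is $(\epsilon,\delta)$-private and opens at most $\min\{\kappa,N\}$ sites. For arbitrary distributions, with probability at least $1-\beta$ it returns a common classifier $g\in\mathcal H$ with*

$$\max_jL_j(g)\le\inf_{h\in\mathcal H}\max_jL_j(h)+\alpha.$$

*(ii) Under (5), every accurate $(\epsilon,\delta)$-private protocol opens at least $\min\{\kappa,N\}$ sites with probability at least $2/3$ on some realizable instance.*

**Theorem 2.** (Untrusted aggregator)

*(i) Under (4), Algorithm 2 is $(\epsilon,\delta)$-private and opens at most $4\kappa\lceil\log_2(3N^2/\beta)\rceil$ sites. If (A) holds, then with probability at least $1-\beta$ its common classifier satisfies $L_j(g)\le L_j(h^*)+\alpha$ for all $j$.*

*(ii) Let $N\ge\kappa\ge1$. Under (5), every accurate $(\epsilon,\delta)$-private protocol with an untrusted aggregator opens at least $\frac23\kappa\ln(N/\kappa)$ sites in expectation on some realizable instance.*

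The next setting is closer to [1], since the public sites are designated before the analysis and each site releases one classifier. Unlike in [1], the sites see the public data first.

**Theorem 3.** (Public sites chosen in advance) *Let $I$ be a uniformly random set of $s<N$ sites, independent of the data.*

*(i) Suppose (4) holds with $s+1$ in place of $N$ and with $\beta=\alpha/2$. There is an $(\epsilon,\delta)$-private protocol with an untrusted aggregator in which each site reads the public data and publishes one classifier. Under (A) it satisfies*

$$\mathbb E\,\frac1N\sum_j\big(L_j(g_j)-L_j(h^*)\big)\le\frac{\kappa}{s+1}+\alpha. \tag{6}$$

*(ii) Suppose $N\ge2(s+1)$ and (5) holds. For every $(\epsilon,\delta)$-private protocol that opens only $I$, even with a trusted aggregator, the left side of (6) is at least $\frac1{20}\min\{1,\kappa/(s+1)\}$ on some realizable instance.*

The VC dimension affects the required local sample size, but it does not appear in the bounds on public sites. The lower bounds allow arbitrary classifiers, including a different one at each site.

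## 4. ANALYSIS

### 4.1. From dense error values to ladders

An *$\eta$-chain* on a finite multiset $S$ of points is a sequence $h_1,\dots,h_L$ in $\mathcal H$ such that $h_\ell$ and $h_{\ell'}$ disagree on at least a fraction $\eta|\ell-\ell'|$ of $S$. Every subsequence of an $\eta$-chain is an $\eta$-chain.

A complete binary tree with points at its internal nodes is *shattered* if the labels along every root-to-leaf path are realized by some classifier. We use the theorem of Shelah and Hodges [11, 17], as stated in [3, Theorem 3]. It implies that for every $T$ there is a $D$ such that any class shattering a tree of depth $D$ has a $1$-ladder of length $T$ among the points of that tree. The repeated splitting below is in the spirit of [18].

**Lemma 1.** *For every $T$ there is a $c\ge1$ with the following property. Let $0<w\le1$ and $\eta\le(w/16)^c$, and let $V$ be an $\eta$-chain on $S$ of length at least $w/\eta$. Then $T$ independent uniform points of $S$ form a $1$-ladder for $V$ with probability at least $(w/16)^c$.*

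*Proof.* Take $D$ as above and $c=4^D+DT$. Put $b=w/16$ and $w_i=16b^{2^i}$. Then $w_0=w$, $w_{i+1}=w_i^2/16$, and $w_i/\eta\ge2$ for $i\le D$.

Consider a subchain of length $L\ge w_i/\eta$. Two independent uniform members disagree at a uniform point with probability at least $\eta(L^2-1)/(3L)\ge w_i/4$. Let $p(x)\le1/2$ be the fraction of the subchain giving the minority label to $x$. The disagreement probability equals $\mathbb E[2p(1-p)]$, so $\mathbb Ep\ge w_i/8$. Hence $p(x)\ge w_i/16$ with probability at least $w_i/8$. Such a point splits the subchain into two subchains, each of length at least $w_{i+1}/\eta$.

Place independent uniform points at the internal nodes of a tree of depth $D$, and split from the root downwards. The tree is shattered with probability at least $\prod_{i<D}(w_i/8)^{2^i}\ge b^{4^D}$. In that case one of at most $2^{DT}$ ordered $T$-tuples of distinct nodes is a ladder. These tuples have the same distribution, so each is a ladder with probability at least $b^{4^D}2^{-DT}\ge b^c$. ∎

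A *chain tree* over $S_1,\dots,S_N$, with parameters $(w,\eta)$, is a rooted tree labeled by classifiers, with all leaves at the same depth. Each internal node has an index $j$ such that:

- its children form an $\eta$-chain on $S_j$ of length at least $w/\eta$;
- every descendant of a child agrees with that child on $S_j$.

**Lemma 2.** *Let $c$ be as in Lemma 1 and let $0<w\le1$. If a chain tree has depth $k$ and $\eta\le(w/(32N))^{(c+2)^k}$, then $\mathcal H$ has a $k$-ladder of length $T$.*

*Proof.* Draw a *random row* by choosing $j\in[N]$ uniformly and then choosing $T$ independent uniform points of $S_j$. Put $b=w/(32N)$ and $p_r=b^{(c+2)^r-1}$. We show that $r$ independent random rows form an $r$-ladder for the leaves of any subtree of depth $r$ with probability at least $p_r$. The case $r=0$ is trivial.

Let $V$ be the set of children of the subtree's root, and put $p=p_{r-1}$. Draw rows $2,\dots,r$, and let $V'\subseteq V$ consist of the children for whose leaves these rows form a ladder. By induction $\mathbb E|V'|\ge p|V|$. Thus $|V'|\ge p|V|/2$ with probability at least $p/2$.

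When this happens, $V'$ is a chain of length at least $wp/(2\eta)$. Lemma 1 applies because $\eta\le(bp)^c\le(wp/32)^c$. The first row is therefore a ladder for $V'$ with probability at least $N^{-1}(wp/32)^c$, counting only draws that use the root's index. Leaves agree on this row with their ancestor in $V'$, so the $r$ rows form an $r$-ladder. The overall probability is at least

$$\frac p{2N}\left(\frac{wp}{32}\right)^c\ge(bp)^{c+1}=b^{(c+1)(c+2)^{r-1}}\ge p_r.$$

Since $p_k>0$, a $k$-ladder exists. ∎

Choose $T$ such that $\mathcal H$ has no $(\kappa+1)$-ladder of length $T$, and set $C_0=(c+2)^{\kappa+1}$ in (3). Lemma 2 gives the following fact.

**(F)** There is no chain tree of depth $\kappa+1$ with parameters $(a/(20N),\eta)$.

### 4.2. Privacy and sample sizes

We use three standard results [19, 20]. Empirical errors converge uniformly over $\mathcal H$ to accuracy $\eta$, with failure probability $\gamma$, from $\mathcal O((v+\ln(1/\gamma))/\eta^2)$ examples. The class has at most $(t+1)^v$ labelings of $t$ points. Privacy parameters add under adaptive composition.

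Call the data *representative* if, on every anchor set and test set of every site $j$, the error of every $h\in\mathcal H$ is within $\eta$ of $L_j(h)$. Some $n=\mathcal O((v+\ln(3NB/\beta))/\eta^2)$ makes this hold with probability at least $1-\beta/3$. Here $B=1$ for Algorithm 2.

Each set $I$ has at most $(Nn+1)^v$ cells. The number of calls to $\mathsf{Cut}$ is therefore at most a number $Q$ that is polynomial in $2N/(\alpha\beta\epsilon)$ and does not depend on $m'$. Take

$$m'=\max\left\{n,\left\lceil\frac{8Q}{\epsilon\eta}\ln\frac{3Q}{\beta\delta}\right\rceil\right\},\qquad\lambda=\frac{4Q}{m'\epsilon}.$$

For a suitable $C$, condition (4) supplies the required $B(n+m')$ examples per site.

**Lemma 3.** *For fixed $W$ and $\theta$, each call to $\mathsf{Cut}$ is $(\epsilon/(2Q),\delta/Q)$-differentially private. With probability at least $1-\beta/3$, all $Q$ noise variables have magnitude less than $\eta/2$. On this event every call with a clear threshold returns $\{h\in W:\varphi(h)<\theta\}$.*

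*Proof.* A noise variable has magnitude at least $\eta/2$ with probability at most $\beta\delta/(3Q)$. This proves the last two claims.

For privacy we may assume $W\ne\emptyset$. Changing one example changes each score, and hence $G$, by at most $2/m'\le\eta/2$. If two neighboring inputs have the same sublevel set, the output is a fixed function of a Laplace mechanism with parameter $\epsilon/(2Q)$. If their sublevel sets differ, some score crosses $\theta$, so $G\le\eta/2$ on both inputs. Both outputs are then empty except with probability $\delta/Q$. ∎

We will also use an observation about representative data. Let $\theta_1<\dots<\theta_L$ be multiples of $10\eta$. Suppose that, for one site $j$ and one constant $\tau$,

$$|e_j(h_\ell)-\tau-\theta_\ell|<2\eta\quad\text{for all }\ell. \tag{7}$$

Then $h_1,\dots,h_L$ is an $\eta$-chain on $S_j$. Indeed, anchor and test errors differ by at most $2\eta$. For $\ell\ne\ell'$ the anchor errors of $h_\ell$ and $h_{\ell'}$ therefore differ by at least $10\eta|\ell-\ell'|-8\eta\ge\eta|\ell-\ell'|$.

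### 4.3. Upper bounds

*Proof of Theorem 1(i).* One example affects one batch, so $q$ has sensitivity one and the choice of $I$ is $\epsilon/2$-private. For a fixed $I$ and $j\notin I$, the cells do not depend on $D_j$. Lemma 3 and composition give (1).

We claim that every representative batch has a successful set of at most $\kappa$ sites. Suppose otherwise, and let $\varphi^*=\min_{\mathcal H}\varphi$. We build a tree in which a node at depth $r$ carries a classifier $h$ and a set $J$, with $|J|\le r$ and $\varphi(h)\le\varphi^*+ra$. The root carries a minimizer and the empty set.

Consider a node at depth $r\le\kappa$. The interval $(\varphi(h),\varphi(h)+a-2\eta]$ contains at least $a/(20\eta)$ members of $\Theta$. None is clear for $(W_J(h),\varphi)$, since $J$ is not successful. For each, choose a classifier in $W_J(h)$ whose score is at distance less than $2\eta$ from it.

One site $j$ attains the maximum defining $\varphi$ for at least a $1/N$ fraction of these classifiers. By (7), those classifiers form an $\eta$-chain on $S_j$ of length at least $a/(20N\eta)$. Make them the children of the node, each with the set $J\cup\{j\}$. Their scores are at most $\varphi(h)+a$, and their descendants will agree with them on $S_j$. The resulting tree contradicts (F), which proves the claim.

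There are at most $K$ candidate sets, so on representative data one of them has $q\ge B/K$. The probability of selecting a set with $q=0$ is at most $Ke^{-\epsilon B/(4K)}\le\beta/3$. Outside this event and the noise event of Lemma 3, some call returns a nonempty set with $\theta\le\inf_h\max_jL_j(h)+\eta+(\kappa+1)a$. The output $g$ has score below a threshold no larger than this in its own batch. Therefore

$$\max_jL_j(g)\le\inf_h\max_jL_j(h)+2\eta+(\kappa+1)a\le\inf_h\max_jL_j(h)+\alpha.\qquad∎$$

We turn to Algorithm 2. Say that $I$ *serves* $(i,j)$ if there are $h\in\mathcal H$ and $\theta,\theta'\in\Theta$ such that:

- $\varphi_i(h)<\theta$ and $\varphi_j(h)<\theta'$;
- $\theta$ is clear for $(W_I(h),\varphi_i)$;
- $\theta'$ is clear for $(\{f\in W_I(h):\varphi_i(f)<\theta\},\varphi_j)$.

Enlarging $I$ shrinks $W_I(h)$, so it preserves this property.

**Lemma 4.** (Leave one out) *Assume (A) and representative data. In any list of pairs of sites, with repetitions allowed, at most $\kappa$ entries are not served by the set of sites appearing in the other entries.*

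*Proof.* Suppose otherwise. By monotonicity there are pairs $u_1,\dots,u_{\kappa+1}$ such that no $u_r$ is served by the set $I_r$ of sites in the other $\kappa$ pairs. We build a chain tree with root $h^*$, choosing the children of a node $h$ at depth $r-1$ from $W=W_{I_r}(h)$.

Write $u_r=(i,j)$. Every step other than the $r$th preserves the labels on $S_i\cup S_j$. In particular, $h$ agrees with $h^*$ on these sets. Its excess error at each of the two sites is then at most $2\eta$, and $\varphi_i(h),\varphi_j(h)\le4\eta$. These scores lie below every member of $\Theta$.

If no member of $\Theta$ is clear for $(W,\varphi_i)$, then (7) gives an $\eta$-chain on $S_i$, inside $W$, of length $|\Theta|\ge a/(20\eta)$. Otherwise, fix a clear $\theta$ and let $W'=\{f\in W:\varphi_i(f)<\theta\}$. Since $u_r$ is not served, no member of $\Theta$ is clear for $(W',\varphi_j)$. We obtain a chain of the same length on $S_j$.

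In either case, use the chain as the children of $h$. Later steps preserve their labels on $S_i\cup S_j$, so the tree contradicts (F). ∎

*Proof of Theorem 2(i).* A site's anchor set is unused until the site is opened. Its messages before then are calls to $\mathsf{Cut}$ on publicly known sets, so Lemma 3 and composition give (1). Each round opens at most $4\kappa$ sites.

Draw all noise variables in advance. Condition on representative data and on noise values satisfying Lemma 3. Every served pair is then removed from $U$.

Consider $2\kappa+1$ independent uniform members of the current set $U$. By Lemma 4 and symmetry, the first $2\kappa$ fail to serve the last with probability at most $\kappa/(2\kappa+1)<1/2$. Each round therefore reduces the expected size of $U$ by at least half. The final set is empty except with probability $\beta/3$.

Each $h_{ij}$ has excess error at most $a+2\eta\le2a$ at sites $i$ and $j$. Fix a site $i$. If $h_{ij}(x)=+1$ for all $j$, then $g(x)=+1$. If $h_{ji}(x)=-1$ for all $j$, then $g(x)=-1$. Hence

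$$\{g\ne h^*\}\subseteq\bigcup_j\big(\{h_{ij}\ne h^*\}\cup\{h_{ji}\ne h^*\}\big).$$

Under (A), the excess error of any $f$ at site $i$ is the integral of $|2\mathcal P_i(y=+1\mid x)-1|$ over $\{f\ne h^*\}$. The excess error of $g$ is thus at most $2N\cdot2a=\alpha$. ∎

*Proof of Theorem 3(i).* Use the scores and grid of Algorithm 2 with $a=\alpha/4$, $\beta=\alpha/2$, and $s+1$ in place of $N$. Site $j$ runs $\mathsf{Cut}(W,\varphi_j,\theta)$ for all cells of $I$ and all $\theta\in\Theta$. It publishes an element of a nonempty result. Privacy follows from Lemma 3.

Choose $j$ uniformly from $[N]$. Except with probability $\beta$, the data at $I\cup\{j\}$ are representative and the noise at $j$ satisfies Lemma 3. If in addition $I$ serves $(j,j)$, the excess error of $g_j$ is at most $2a$.

For $j\in I$, Lemma 4 applied to $\kappa+1$ copies of $(j,j)$ shows that this pair is served. For $j\notin I$, condition on $J=I\cup\{j\}$ and on representative data at $J$. The index $j$ is uniform in $J$. By Lemma 4 applied to the pairs $(i,i)$ with $i\in J$, it is unserved with probability at most $\kappa/(s+1)$. Since $2a+\beta=\alpha$, this proves (6). ∎

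### 4.4. Lower bounds

There is nothing to prove when $\kappa=0$. Fix a private protocol, an integer $1\le k\le\min\{\kappa,N\}$, and a $k$-ladder of sufficiently large length $T$. Put $\xi=1/(1000N^3m^2)\ge\delta$.

We begin with a Ramsey reduction as in [3]. There are $Nm$ *slots* for the examples and one more for a *probe* point. A *configuration* gives each slot a row and a position, with all positions distinct, and gives each example a label. Its *pattern* records the rows, the labels, and the order of the positions. An *observable event* is one determined by the list of opened sites, in order of opening, and by the predictions of $g_1,\dots,g_N$ at the probe. For a trusted aggregator the list is simply $I$.

There are finitely many patterns and observable events, and their number does not depend on $T$. Color each $(Nm+1)$-subset of $[T]$ by the probabilities of all observable events under all patterns on that subset, rounded to multiples of $\xi$. By Ramsey's theorem, for large $T$ there is a set $Z\subseteq[T]$ of any prescribed size on which the color is constant. For configurations in $Z$, each probability is therefore within $\xi$ of a *pattern value*.

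The next lemma shows that pattern values barely depend on the order of private examples. Its last step is the classical argument for the logarithmic norm of triangular truncation [21].

**Lemma 5.** *Let $Z$ be large enough. Transposing two adjacent slots in the order changes the pattern value of an observable event by at most $7\xi$ in each of the following cases.*

*(a) One slot belongs to site $i$, the other is the probe, and the event implies that $i$ is not opened.*

*(b) The aggregator is untrusted, the slots belong to distinct sites $i$ and $i'$, and the event is determined by the board stopped at the first announcement that $i$ or $i'$ will be opened.*

*Proof.* Fix the other slots so that $M$ consecutive members of $Z$ are available to the two slots, and identify these members with $[M]$. Let $F(z,z')$ be the probability of the event when the two slots have positions $z$ and $z'$. We first find random variables $u_z,v_{z'}\in[0,e^\epsilon]$ on one probability space such that

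$$|F(z,z')-\mathbb E[u_zv_{z'}]|\le2\delta. \tag{8}$$

In case (b), the chain rule expresses the law of the stopped board as $f_zf'_{z'}\,d\mu$. The two factors collect the messages of $i$ and $i'$, respectively, and $\mu$ is independent of $z$ and $z'$. For continuous messages, we dominate each message kernel by its sum over the finitely many inputs under consideration.

The stopped board is a function of $V_i$ and also of $V_{i'}$. Therefore (1) gives

$$\int(f_z-e^\epsilon f_1)_+f'_{z'}\,d\mu\le\delta,\qquad\int f_z(f'_{z'}-e^\epsilon f'_1)_+\,d\mu\le\delta.$$

Use the probability measure $f_1f'_1\,d\mu$. Let $u_z=\min\{f_z/f_1,e^\epsilon\}$, and let $v_{z'}$ be $\min\{f'_{z'}/f'_1,e^\epsilon\}$ times the indicator of the event. The two truncations remove mass at most $2\delta$, which proves (8).

In case (a), let $\omega\in\{0,1\}^M$ list the indicators of the event at the $M$ probe positions. This vector is a function of $V_i$. Let $f_z$ be its mass function when the slot of site $i$ has position $z$. Under the law $f_1$, the variables $u_z=\min\{f_z/f_1,e^\epsilon\}$ and $v_{z'}=\omega_{z'}$ satisfy (8).

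Hilbert's inequality [22] states that the matrix with entries $1/(z-z')$ off the diagonal, and zero on it, has operator norm at most $\pi$. Thus

$$\left|\sum_{z>z'}\frac{\mathbb E[u_zv_{z'}]-\mathbb E[u_{z'}v_z]}{z-z'}\right|\le\pi Me^{2\epsilon}.$$

By (8), every numerator is within $6\xi$ of the difference between the two pattern values. Also $\sum_{z>z'}1/(z-z')\ge M(\ln M-1)$. The difference therefore has magnitude at most $6\xi+\pi e^{2\epsilon}/(\ln M-1)$, which is at most $7\xi$ for large $M$. ∎

**Nested populations.** Assign the sites to the $k$ rows, with at least $\lfloor N/k\rfloor$ sites in each. Rank the sites within each row, and give the rows disjoint intervals of $Z$. In the interval of a row with $t$ sites, choose blocks of equal size

$$Z_{-t}<\dots<Z_{-1}<Z_1<\dots<Z_t.$$

The site of rank $\rho$ samples uniformly from the points of its row with positions in $Z_{-\rho}\cup Z_\rho$. Labels are $+1$ on the left blocks and $-1$ on the right blocks. By (2) the instance is realizable. We take the blocks so large that the sampled positions, together with two independent uniform probes in any given blocks, are distinct except with probability $\xi$.

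Let site $j$ have rank $\rho$. Let $E$ be an event determined by $I$ that implies that no site of rank at most $\rho$ in this row is opened. We claim that

$$\mathbb E[\mathbf 1_EL_j(g_j)]\ge\tfrac12\mathbb P(E)-\frac1{200N}. \tag{9}$$

To see this, draw probes $x^-$ and $x^+$ from the left and right blocks of site $j$. The left side of (9) equals

$$\tfrac12\mathbb P(E)+\tfrac12\big[\mathbb P(E,\ g_j(x^+)=+1)-\mathbb P(E,\ g_j(x^-)=+1)\big].$$

Moving the probe from $x^-$ to $x^+$ crosses at most $Nm$ slots, all belonging to sites of rank at most $\rho$ in this row. By Lemma 5(a), the bracket has magnitude at most $7\xi Nm+3\xi\le1/(100N)$. The term $3\xi$ accounts for rounding at both ends and for collisions. This proves (9).

*Proof of Theorem 1(ii).* Take $k=\min\{\kappa,N\}$. Let $E_r$ be the event that $r$ is the first row whose site of rank one is not opened, and let $E$ be the union of these disjoint events. Summing (9) and using accuracy gives

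$$\tfrac12\mathbb P(E)-\tfrac1{200}\le\mathbb E\big[\mathbf 1_E\max_jL_j(g_j)\big]\le0.1\,\mathbb P(E)+0.1.$$

Hence $\mathbb P(E)\le0.2625$. For every ranking, all $k$ sites of rank one are opened with probability at least $0.73$. ∎

*Proof of Theorem 2(ii).* Take $k=\kappa$ and rank the sites of each row uniformly at random. Fix a row and a rank $\rho$. Condition on the set $J$ of sites with ranks $1,\dots,\rho$ in this row and on all other ranks. For $j\in J$, let $E_j$ be the event that some site of $J$ is opened and that $j$ is the first.

Compare two rankings $\sigma$ and $\sigma_0$ of $J$. Couple the data by keeping each example's label and its offset within its block, and place the probe beyond all blocks. The slots of $J$ are consecutive in the order, and the order within each site is unchanged. The two patterns therefore differ by at most $(Nm)^2/2$ adjacent transpositions between distinct sites of $J$. Lemma 5(b) applies to $E_j$ at each transposition, so

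$$|\mathbb P_\sigma(E_j)-\mathbb P_{\sigma_0}(E_j)|\le\tfrac72\xi(Nm)^2+3\xi\le\frac{0.007}N.$$

The preceding proof also applies to an untrusted aggregator and gives $\sum_{j\in J}\mathbb P_{\sigma_0}(E_j)\ge0.73$. Under a uniform $\sigma$, the site of rank $\rho$ is uniform in $J$. It is therefore opened with probability at least

$$\frac1\rho\sum_{j\in J}\mathbb P_{\sigma_0}(E_j)-\frac{0.007}N\ge\frac2{3\rho}.$$

Summing over rows and ranks gives an expected number of opened sites of at least

$$\frac23\kappa\sum_{\rho=1}^{\lfloor N/\kappa\rfloor}\frac1\rho\ge\frac23\kappa\ln\frac N\kappa.$$

Some fixed ranking attains this bound. ∎

*Proof of Theorem 3(ii).* Take $k=\min\{\kappa,s+1\}$ and $\rho_0=\lfloor N/(2(s+1))\rfloor\ge N/(4(s+1))$. Each row has at least $\rho_0$ sites. For $\rho\le\rho_0$, the random set $I$ misses ranks $1,\dots,\rho$ of a given row with probability at least $1-\rho s/N\ge1/2$. By (9), each of these $k\rho_0$ sites has expected error at least $0.245$. The average over all sites is at least $0.245\,k\rho_0/N\ge k/(20(s+1))$. ∎

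## 5. CONCLUSION AND FUTURE WORK

We have characterized how many sites of a heterogeneous consortium must make their data public, for large local samples and small $\delta>0$. With a trusted aggregator the number is $\min\{\kappa,N\}$. Without one, it is $\Theta(\kappa\log N)$ when the sites share a Bayes classifier in the class and $N\ge\max\{2,\kappa^2\}$.

These results describe what is possible in principle. The exponent in (4) is very large, and the methods manipulate subsets of $\mathcal H$ without regard to computation. As in [3], the lower bounds use arbitrarily long ladders, and every finite class has $\kappa=0$. The upper bounds require $\delta>0$, whereas [1] uses pure differential privacy.

It would be useful to determine the tradeoff between public sites and moderate local sample sizes. For an untrusted aggregator, we also leave open whether $\mathcal O(\kappa\log(eN/\kappa))$ public sites suffice for all $N\ge\kappa\ge1$, and whether the common classifier can be chosen from $\mathcal H$ at the same cost.
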